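\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{tikz}
\usepackage[top=2.2cm,bottom=3.2cm,left=2.5cm,right=2.5cm]{geometry}
\usepackage{hyperref}

\newcommand{\A}{\mathcal{A}}
\newcommand{\SL}{\mathcal{SL}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\sel}{\operatorname{sel}}
\newcommand{\col}{\operatorname{col}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{The Avoider-Enforcer game on linear 4-uniform hypergraphs\\ is PSPACE-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

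\maketitle

\begin{abstract}
In an Avoider-Enforcer game, two players alternately pick one vertex of a hypergraph until none is left, and Avoider wins if her vertices contain no edge. Deciding the winner is known to be PSPACE-complete for edges of size~6, and to be polynomial on linear hypergraphs of rank~3 when Avoider plays last. We prove that it is PSPACE-complete on linear 4-uniform hypergraphs of maximum degree~3, whichever player moves last, and on linear $k$-uniform hypergraphs for every $k\geq 4$. For linear hypergraphs with Avoider playing last, the complexity is thus determined for every rank. The degree bound is optimal, since Avoider always wins on 4-uniform hypergraphs of maximum degree~2.
\end{abstract}

\section{Introduction}

The theory of positional games goes back to Hales and Jewett~\cite{HJ} and to Erd\H{o}s and Selfridge~\cite{ES}. Two players share out the vertices of a hypergraph by picking them one at a time, and a player \emph{fills} an edge by getting all of its vertices. In the \emph{Maker-Breaker} convention, Maker wins exactly when she fills an edge. In the \emph{Avoider-Enforcer} convention~\cite{Lu}, Avoider wins exactly when she does not. For each convention, a basic problem is to find the size of the edges from which deciding the winner becomes hard.

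This problem is now solved for Maker-Breaker games. Schaefer~\cite{Schaefer} proved PSPACE-completeness for rank~11. The bound was lowered to~6 by Rahman and Watson~\cite{RW}, to~5 by Koepke~\cite{Koepke} and to~4 by Galliot~\cite{Galliot}. Rank~3 is tractable, as shown by Kutz~\cite{Kutz} for linear hypergraphs and by Galliot, Gravier and Sivignon~\cite{GGS} in general.

Progress has been slower for Avoider-Enforcer games. Ferber, Krivelevich and Naor~\cite{FKN} studied hypergraphs with disjoint edges, and proposed linear hypergraphs and hypergraphs of bounded degree as the next classes to understand. The game was shown to be NP-hard by Miltzow and Stojakovi\'c~\cite{MS}, and then PSPACE-complete by Gledel and Oijid~\cite{GO}. Both reductions use edges of size~6, and we know of no smaller bound in the literature. On the algorithmic side, Galliot, Gledel and Parreau~\cite{GGP} showed that the game should be classified according to who plays \emph{last}. They solved rank~2, as well as linear hypergraphs of rank~3 when Avoider plays last. Their characterisation features one sporadic hypergraph on six vertices, the \emph{prism}, on which Avoider wins although she has no pairing strategy.

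\medskip

\textbf{Our contribution.} We show that the prism is enough to make the game hard as soon as edges may have a fourth vertex. Our main result, Theorem~\ref{thm:main}, is that the Avoider-Enforcer game is PSPACE-complete on linear 4-uniform hypergraphs of maximum degree~3, for any order of play. This lowers the bound of~\cite{GO} from~6 to~4, and does so within both of the classes proposed in~\cite{FKN}. Together with~\cite{GGP}, it gives a dichotomy for linear hypergraphs with Avoider as last player: the game is polynomial up to rank~3 and PSPACE-complete from rank~4 on. We also deduce that the game in which Avoider picks vertices of a graph and must avoid a $K_4$ is PSPACE-complete.

Reductions for Maker-Breaker games drive the play with immediate threats. Enforcer has no such threats, since his moves only destroy edges. We control Avoider's moves instead with a counting argument, which is a partial converse to the pairing strategy given by Hall's theorem and holds in any rank. We control Enforcer's moves with a contradictory system of parity constraints, of the kind introduced by Tseitin~\cite{Tseitin}, which any untimely move makes satisfiable. The idea of answering irregular moves with a pairing is common in the area~\cite{RW,GO,Galliot}; here, pairs are supplemented with prisms.

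Section~\ref{sec:general} contains one general principle for each player. The reduction is carried out in Section~\ref{sec:rank4}, for linear hypergraphs of rank~4 with Avoider playing last. Section~\ref{sec:uniform} extends it to uniform hypergraphs and to every order of play.

\section{General results on the Avoider-Enforcer game}\label{sec:general}

\subsection{Definitions and notations}

\paragraph{Hypergraphs.} A hypergraph $H$ has a finite vertex set $V(H)$ and an edge set $E(H)\subseteq 2^{V(H)}$. It is \emph{even} or \emph{odd} according to the parity of $|V(H)|$. It has \emph{rank} $k$ if no edge has more than $k$ vertices, it is \emph{$k$-uniform} if all edges have $k$ vertices, and it is \emph{linear} if no two edges have two common vertices. A \emph{subhypergraph} of $H$ is a hypergraph whose vertices and edges all belong to $H$. We write $H-e$ for $H$ without the edge $e$.

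A set $F$ of edges is also regarded as a hypergraph, whose vertex set $V(F)$ is the union of its edges. The \emph{degree} of a vertex in $F$ is the number of edges of $F$ containing it.

\paragraph{Avoider-Enforcer games.} We use the notations of~\cite{GGP}. For a set $S$, the hypergraph $H^{+S}$ has vertex set $V(H)\setminus S$ and edges $e\setminus S$ for $e\in E(H)$, and we write $H^{+x}$ for $H^{+\{x\}}$. The hypergraph $H^{-y}$ is obtained by deleting $y$ and all edges containing it. The game continues on $H^{+x}$ after Avoider picks $x$, and on $H^{-y}$ after Enforcer picks $y$. Avoider loses if there is an empty edge.

The \emph{last player} is the one who picks the final vertex, and the other one is \emph{second-to-last}. A player who wins as last player also wins as second-to-last player~\cite[Theorem~2.2]{GGP}. The \emph{outcome} $o(H)$ therefore takes one of three values: $\A$ if Avoider wins in both roles, $\E$ if Enforcer does, and $\SL$ if the second-to-last player wins. We call $H$ \emph{safe} if $o(H)=\A$, that is, if Avoider wins on $H$ as last player. Considering the first move gives the following.

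\begin{observation}\label{obs:move}
An odd hypergraph $H$ is safe if and only if $H^{+x}$ is safe for some vertex $x$. An even hypergraph $H$ with $V(H)\neq\varnothing$ is safe if and only if $H^{-y}$ is safe for every vertex $y$.
\end{observation}

We rely on two further results of Galliot, Gledel and Parreau.

\begin{theorem}[{\cite[Theorem~2.6]{GGP}}]\label{thm:union}
Let $H_1$ and $H_2$ be vertex-disjoint hypergraphs. If $H_1$ is safe, then $o(H_1\cup H_2)=o(H_2)$. If neither is safe, then $o(H_1\cup H_2)=\E$. In particular, isolated vertices do not affect the outcome.
\end{theorem}

\begin{proposition}[{\cite[Proposition~2.3]{GGP}}]\label{prop:last}
Let $z$ be a vertex of a hypergraph $H$. If $H^{-z}$ is safe, then $o(H)\neq\E$. If $o(H^{+z})=\E$, then $H$ is not safe.
\end{proposition}

\subsection{A principle for Avoider}

We say that a set $F$ of edges is \emph{protected} by a set $U$ of vertices if there is a safe hypergraph $P$ with $V(P)\subseteq U$ such that every edge of $F$ contains an edge of $P$.

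\begin{proposition}[Protection Principle]\label{prop:protect}
If $F_1,\ldots,F_r$ are protected by pairwise disjoint sets $U_1,\ldots,U_r$, then $\bigcup F_i$ is protected by $\bigcup U_i$. A hypergraph whose edge set is protected by some set is safe.
\end{proposition}

\begin{proof}
The first assertion follows from Theorem~\ref{thm:union}. For the second, suppose that every edge of $H$ contains an edge of a safe hypergraph $P$. After adding isolated vertices, we may assume that $V(H)=V(P)$. A strategy that fills no edge of $P$ then fills no edge of $H$.
\end{proof}

This statement includes the pairing and monotonicity arguments of~\cite{GGP} for the last player Avoider. Since a single edge of size~2 is safe, $F$ is protected by the vertices of any \emph{pairing} of $F$, that is, any family of disjoint pairs such that each edge of $F$ contains one of them. We also have the following.

\begin{corollary}[Monotonicity]\label{cor:mono}
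Let $H'$ be a subhypergraph of $H$, and let $S'\subseteq S$. If $H^{+S}$ is safe, then so is $(H')^{+S'}$.
\end{corollary}

\subsection{A principle for Enforcer}

If $|V(F)|\geq 2|F|$ for all $F\subseteq E(H)$, then $H$ has a pairing by Hall's theorem, as observed in~\cite{HJ}. We now give conditions under which Enforcer can exploit a failure of this inequality.

\begin{definition}
A set $F$ of edges is \emph{dense} if $|F|\geq 2$ and at least $2|F|-2$ vertices have degree~2 or more in $F$.
\end{definition}

\begin{proposition}[Counting Principle]\label{prop:count}
Let $F$ be a set of edges, $S$ a set of vertices, and $\G$ a family of pairwise disjoint subsets of $F$. Suppose that:
\begin{enumerate}[noitemsep,label={\textup{(\arabic*)}}]
\item $|V(F)\setminus S|<2|F|$;
\item every dense subset of $F$ contains a member of $\G$;
\item for each $G\in\G$, at least two vertices of $V(G)\setminus S$ have degree~1 in $F$.
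\end{enumerate}
Then $F^{+S}$ is not safe.
\end{proposition}

\begin{proof}
We use induction on $|F|+|V(F)\setminus S|$. Put $d=2|F|-|V(F)\setminus S|$, so that (1) reads $d\geq1$. Call a vertex \emph{private} if it has degree~1 in $F$ and is not in $S$.

When we delete an edge $e$ from $F$, we also discard the member of $\G$ containing $e$, if there is one. This preserves (2) and (3). It lowers $d$ by at most~2, and by at most~1 if $e$ has a private vertex. If $d$ stays positive, then we are done by induction and monotonicity.

Suppose first that $d\geq2$. If $|F|=1$, then $F^{+S}$ has an empty edge, so assume that $|F|\geq 2$. If $d\geq3$, we delete any edge. If $d=2$, then a private vertex exists: otherwise $F$ would be dense, and (2) and (3) would provide one. We delete the edge containing it.

Suppose now that $d=1$. Then $F^{+S}$ is odd, so we must show that $F^{+(S\cup\{x\})}$ is not safe for any $x\in V(F)\setminus S$. Adding $x$ to $S$ raises $d$ to~2. If (3) still holds, the induction hypothesis applies. Otherwise, $x$ was a private vertex of some $G\in\G$, and $G$ is unique because $x$ lies in only one edge. Some edge $e\in G$ contains a private vertex other than $x$. After deleting $e$ and discarding $G$, all three conditions hold for $S\cup\{x\}$, and we conclude by induction and monotonicity.
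\end{proof}

Taking $S=\G=\varnothing$ shows that dense sets must occur in any reduction with Avoider as last player, unless $\mathrm{P}=\mathrm{PSPACE}$.

\begin{corollary}\label{cor:hall}
A hypergraph $H$ with no dense set of edges is safe if and only if $|V(F)|\geq2|F|$ for all $F\subseteq E(H)$. This can be tested in polynomial time by bipartite matching.
\end{corollary}

\section{Linear hypergraphs of rank 4}\label{sec:rank4}

The goal of this section is the following result.

\begin{theorem}\label{thm:rank4}
Deciding whether Avoider wins as last player is PSPACE-hard on linear hypergraphs of rank~4 and maximum degree~3.
\end{theorem}

\subsection{Some elementary linear hypergraphs of rank 4}

The \emph{prism} has four edges of size~3 and six vertices, one in each pair of edges. It is safe~\cite{GGP}: it is even, and deleting any vertex leaves two edges, which have a pairing. Our basic gadget is a prism in which three edges receive a fourth vertex.

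\begin{definition}
We define the following linear hypergraphs.
\begin{itemize}
\item A \emph{splitter} (Figure~\ref{fig:splitter}) has nine vertices and the four edges
\[
e_0=\{a,u_1,u_2\},\quad e_1=\{a,u_3,u_4,c\},\quad e_2=\{u_1,u_3,u_5,b\},\quad e_3=\{u_2,u_4,u_5,d\}.
\]
Its \emph{input} is $a$, its \emph{outputs} are $b,c,d$, and its \emph{main output} is $b$.

\item A \emph{comb} is obtained from disjoint splitters $G_1,\ldots,G_\ell$ by identifying the main output of $G_j$ with the input of $G_{j+1}$, for all $j<\ell$. Its \emph{root} is the input of $G_1$. Its \emph{teeth} are the $2\ell+1$ outputs that are not inputs. The main output of $G_\ell$ is a tooth, called the \emph{tip}.

\item A \emph{selector} on vertices $r_1,\ldots,r_\ell$ has new vertices $x_0,\ldots,x_\ell$ and the edges $\{x_{i-1},x_i,r_i\}$ for $1\leq i\leq\ell$.

\item A \emph{collector} on vertices $p_1,\ldots,p_\ell$ has $2\ell-1$ new vertices $y_1,\ldots,y_\ell,y'_1,\ldots,y'_{\ell-1}$, which form its \emph{interior}. Its edges are $\{y'_{i-1},y'_i,y_i,p_i\}$ for $1\leq i\leq\ell$, where $y'_0$ and $y'_\ell$ are omitted.
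\end{itemize}
In all cases, $\ell\geq1$.
\end{definition}

In the terminology of~\cite{GGS,GGP}, a selector is a chain, and a collector with $\ell\geq 2$ is a nunchaku with one more vertex in each edge.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=1.05,pt/.style={circle,fill=black,inner sep=1.7pt}]
\draw (0,0)--(4,0);
\draw (0,0)--(0,2.8);
\draw (0,2)--(2.8,-0.8);
\draw (0,1)--(5.6,-0.4);
\node[pt,label=left:$a$] at (0,0) {};
\node[pt,label=below left:$u_1$] at (2,0) {};
\node[pt,label=above:$u_2$] at (4,0) {};
\node[pt,label=left:$u_3$] at (0,2) {};
\node[pt,label=left:$u_4$] at (0,1) {};
\node[pt,label=above right:$u_5$] at (1.333,0.667) {};
\node[pt,label=right:$b$] at (2.8,-0.8) {};
\node[pt,label=left:$c$] at (0,2.8) {};
\node[pt,label=right:$d$] at (5.6,-0.4) {};
\end{tikzpicture}
\caption{A splitter. Each of the four straight segments is an edge.}\label{fig:splitter}
\end{figure}

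Below, a gadget is \emph{protected without} a set $X$ if its edges are protected by its vertices outside~$X$.

\begin{lemma}\label{lem:comb}
Let $T$ be a comb.
\begin{enumerate}[noitemsep,label={\textup{(\arabic*)}}]
\item $T$ is protected without its teeth.
\item $T$ is protected without its root.
\item For every edge $e$ of $T$, the hypergraph $T-e$ is protected without the root and the tip.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider first a single splitter. Removing the outputs from its edges leaves a prism, which gives (1). The pairs $\{u_1,u_2\}$, $\{u_3,c\}$, $\{u_5,b\}$, $\{u_4,d\}$ give (2). For (3), we use the following pairings.
\[
\begin{array}{c|ccc}
\text{deleted edge} & \multicolumn{3}{c}{\text{pairs}}\\ \hline
e_0 & \{u_4,c\} & \{u_1,u_3\} & \{u_5,d\}\\
e_1 & \{u_1,u_2\} & \{u_3,u_5\} & \{u_4,d\}\\
e_2 & \{u_1,u_2\} & \{u_4,c\} & \{u_5,d\}\\
e_3 & \{u_1,u_2\} & \{u_4,c\} & \{u_3,u_5\}
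\end{array}
\]
For a general comb, we get (1) or (2) by applying the same assertion to every splitter. For (3), with $e\in G_j$, we apply (2) to the splitters before $G_j$, (3) to $G_j$, and (1) to the splitters after $G_j$. In each case, the protecting sets are disjoint.
\end{proof}

\begin{lemma}\label{lem:selector}
Consider disjoint combs $T_1,\ldots,T_\ell$ and a selector on their roots. For each $i$, their union is protected without the teeth of $T_i$. Moreover, let $j\neq i$, and let $e$ be an edge of $T_j$ or the selector edge containing the root of $T_j$. After deleting $e$, the union is protected without the teeth of $T_i$ and the tip of $T_j$.
\end{lemma}

\begin{proof}
The selector has a pairing avoiding $r_i$, which consists of $\{x_{h-1},r_h\}$ for $h<i$, of $\{x_{i-1},x_i\}$, and of $\{x_h,r_h\}$ for $h>i$. We protect $T_i$ without its teeth, and every other comb without its root.

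If $e\in T_j$, we use Lemma~\ref{lem:comb}(3) for $T_j$ instead. If $e$ is the selector edge containing $r_j$, then the pair containing $r_j$ is no longer needed, so we can protect $T_j$ without its teeth.
\end{proof}

\begin{lemma}\label{lem:collector}
A collector on $p_1,\ldots,p_\ell$ is protected by its interior together with any one vertex $p_i$. After deleting any edge, it is protected by its interior alone.
\end{lemma}

\begin{proof}
The pairs $\{y'_h,y_h\}$ for $h<i$ and $\{y'_{h-1},y_h\}$ for $h>i$ form a pairing of all edges but the $i$-th. The pair $\{y_i,p_i\}$ can be added for that edge.
\end{proof}

\subsection{The construction}

We reduce from the problem of deciding whether a quantified formula
\[
\Phi=Q_1z_1\cdots Q_nz_n\ (C_1\wedge\cdots\wedge C_m),\qquad n,m\geq1,
\]
with clauses of at most three literals is true. This problem is PSPACE-complete~\cite{SM}. We may assume that each variable occurs at most three times. Indeed, the occurrences of a variable $z$ can be replaced by new variables $z^1,\ldots,z^r$, quantified existentially after all others, on adding the clauses expressing $z\Rightarrow z^1\Rightarrow\cdots\Rightarrow z^r\Rightarrow z$.

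Informally, Lemmas~\ref{lem:selector} and~\ref{lem:collector} ask Avoider to choose one comb per selector so that every collector receives a tooth of a chosen comb. A parity obstruction will make this impossible, but only just. Enforcer's only useful move will be to destroy one of a few special collectors, called keys. This obliges Avoider to make her choice at one selector, which in turn makes a key of the next selector usable.

\paragraph{Nodes, arcs and wires.} Let $N=n+m+1$. We define a directed multigraph on the \emph{nodes} $1,\ldots,N$. A node $t\leq n$ is \emph{existential} or \emph{universal} according to $Q_t$, and $n+j$ is the \emph{clause node} of $C_j$. There is a \emph{spine arc} from $t$ to $t+1$ for each $t<N$. There is a \emph{literal arc} from $i$ to $n+j$ for each occurrence of $z_i$ or $\neg z_i$ in $C_j$.

Each arc consists of two \emph{wires}, which have the same tail and head as the arc. We denote by $w_t$ one of the two wires of the spine arc from $t$ to $t+1$. Every node is incident with an even number of wires, at most ten.

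\paragraph{States.} A \emph{state} of a node $t$ is a map $\omega$ from the wires incident with $t$ to $\{0,1\}$. An arc \emph{carries} the sum modulo~2 of the values of its two wires. We say that $\omega$:
\begin{itemize}[noitemsep]
\item is \emph{balanced} if the sum of all its values is even when $t<N$, and odd when $t=N$;
\item \emph{encodes} $v\in\{0,1\}$, for $t\leq n$, if each literal arc leaving $t$ carries the truth value of its literal under $z_t=v$;
\item is \emph{standard} if $t$ is existential and all literal arcs leaving $t$ carry~1, or $t$ is universal and $\omega$ encodes 0 or 1, or $t>n$.
\end{itemize}
Flipping both wires of an arc affects none of these properties. Being standard depends only on the wires leaving $t$.

\paragraph{Keys.} Each node has its own five \emph{keys}. A key $\kappa$ has a \emph{guess} $g(\kappa)\in\{0,1\}$ and a \emph{value} $v(\kappa)\in\{0,1\}$, and all four combinations occur at each node. (The fifth key repeats a combination and only serves for parity.) A state $\omega$ of $t$ \emph{rejects} a key $\kappa$ of $t$ if at least one of the following holds:
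\begin{itemize}[noitemsep]
\item $t>1$ and $\omega(w_{t-1})\neq g(\kappa)$;
\item $t$ is a clause node and all literal arcs entering $t$ carry~0.
\end{itemize}
Rejection depends only on the wires entering $t$.

\paragraph{Options.} The \emph{options} of a node $t$ are the following pairs, where $\omega$ is a state of $t$ and $\kappa$ is a key of $t$:
\begin{enumerate}[noitemsep,label={(O\arabic*)},leftmargin=4em]
\item $(\omega,*)$, if $\omega$ is balanced and standard;
\item $(\omega,\kappa)$, if $t$ is existential and $\omega$ is balanced and encodes $v(\kappa)$;
\item $(\omega,\kappa)$, if $\omega$ rejects $\kappa$.
\end{enumerate}
An option $(\omega,\kappa)$ \emph{waives} the key $\kappa$. Note that the state need not be balanced in (O3). Options of different nodes are regarded as distinct.

\paragraph{The hypergraph.} The hypergraph $H=H(\Phi)$ is the union of the following gadgets, which share only the vertices indicated.
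\begin{itemize}
\item For each option $\alpha$ of each node $t$, there is a comb $T_\alpha$. It has one tooth $p(\alpha,w)$ for each wire $w$ incident with $t$ and one tooth $p(\alpha,\kappa)$ for each key $\kappa$ of $t$, an odd number in total. Its tip is $p(\alpha,w_t)$ if $t<N$, and $p(\alpha,w_{N-1})$ if $t=N$.
\item For each node, there is a selector on the roots of the combs of its options.
\item For each key $\kappa$ of a node $t$, there is a collector $K_\kappa$ on the teeth $p(\alpha,\kappa)$, where $\alpha$ ranges over the options of $t$ that do not waive $\kappa$.
\item For each wire $w$ and each $i\in\{0,1\}$, there is a collector $K_{w,i}$ on the teeth $p(\alpha,w)$, where $\alpha$ ranges over the options of the tail that give $w$ the value $i$ and the options of the head that give $w$ the value $1-i$.
\end{itemize}

Every node has an option of type (O1), because a spine arc can be used to balance a standard state. By flipping arcs, we see that each incident wire takes both values in such options. Hence all selectors and collectors are built on nonempty sets.

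We say that $\alpha$ \emph{feeds} a collector if that collector contains a tooth of $T_\alpha$. An option feeds the collectors of all keys of its node, except the key it waives. Two options at the ends of a wire $w$ feed both $K_{w,0}$ and $K_{w,1}$ if they agree on $w$, and feed only one of them otherwise.

\begin{lemma}\label{lem:structure}
The hypergraph $H$ is even and linear, has rank~4 and maximum degree~3, and can be built in polynomial time. Every dense subset of $E(H)$ contains all four edges of some splitter.
\end{lemma}

\begin{proof}
Each gadget is linear, and edges of different gadgets share at most one vertex. Each tooth lies in at most one collector, so inputs of splitters have degree~3 and all other vertices have degree at most~2. A node has at most $6\cdot2^{10}$ options, so $H$ has size $O(N)$ and is easily built.

A selector together with its combs has an odd number of vertices, and so does the interior of a collector. Each node thus contributes six odd sets of vertices, and each wire two. Hence $H$ is even.

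Let $F\subseteq E(H)$ be nonempty and contain no whole splitter. We claim that some edge of $F$ has at most two vertices of degree at least~2 in $F$.
\begin{itemize}
\item If $F$ contains an edge of some collector, take the one with least index $i$ in that collector. Only $y'_i$ and $p_i$ can have degree at least~2.
\item Otherwise, if $F$ contains an edge of some comb, let $G$ be the last splitter of that comb having an edge in $F$. Its outputs have degree at most~1 in $F$. If $F$ contains $e_2$ or $e_3$, then that edge is suitable: its three vertices $u_h$ are shared with the three other edges of $G$ respectively, and one of those edges is missing from $F$. If not, then $F$ contains $e_0$ or $e_1$, in which only the input can have degree at least~2.
\item Otherwise, $F$ consists of selector edges, and each of them has a root of degree~1.
\end{itemize}
Deleting such an edge lowers the number of vertices of degree at least~2 by at most two. When $|F|=2$, this number is at most~1 by linearity. By induction, it is at most $2|F|-3$ whenever $|F|\geq2$, so $F$ is not dense.
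\end{proof}

\subsection{True formulas: Enforcer wins}

We first describe the subhypergraphs to which the Counting Principle will be applied.

The \emph{branch} of a tooth $p$ consists of the splitters of its comb, from the first one up to the one containing $p$. Each of these splitters has one output that is either $p$ or the input of the next splitter of the branch. Its two other outputs are called \emph{loose ends}. In particular, the branch of the tip is the whole comb, and its loose ends are the other teeth.

\begin{definition}
A \emph{frame} is a set $F\subseteq E(H)$ given as a union of selectors, branches and collectors such that:
\begin{itemize}[noitemsep]
\item the branches lie in distinct combs, and their roots lie in the selectors of $F$;
\item for each tooth in a collector of $F$, the branch of that tooth is one of the branches of $F$.
\end{itemize}
Here a branch comes with the tooth that defines it. We denote by $\sel(F)$ and $\col(F)$ the numbers of selectors and collectors of $F$.
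\end{definition}

\begin{lemma}\label{lem:frame}
Let $F$ be a frame, and let $S\subseteq V(F)$ contain no loose end of $F$. If $\col(F)+|S|>\sel(F)$, then $F^{+S}$ is not safe.
\end{lemma}

\begin{proof}
Build $F$ by adding its selectors, then its branches, then its collectors. A selector with $\ell$ edges brings $2\ell+1$ vertices. A branch with $4\ell$ edges brings $8\ell$ new vertices. A collector with $\ell$ edges brings $2\ell-1$ new vertices. Therefore
\[
|V(F)\setminus S|=2|F|+\sel(F)-\col(F)-|S|<2|F|.
\]
A loose end lies in no collector of $F$, since $F$ has at most one branch per comb. It therefore has degree~1 in $F$. Let $\G$ be the family of splitters contained in $F$. Each of them has two loose ends, and every dense subset of $F$ contains one of them by Lemma~\ref{lem:structure}. Proposition~\ref{prop:count} (Counting Principle) concludes.
\end{proof}

\begin{proposition}\label{prop:true}
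If $\Phi$ is true, then $H$ is not safe.
\end{proposition}

\begin{proof}
Suppose for a contradiction that $H$ is safe. For $t=1,\ldots,N$, we choose a key $\kappa_t$ of $t$, an option $\alpha_t$ of $t$ with state $\omega_t$, and a value for $z_t$ if $t\leq n$. Let $H_t$ be obtained from $H$ by deleting the edges and the interiors of $K_{\kappa_1},\ldots,K_{\kappa_t}$, and let $S_t=\{p(\alpha_s,\kappa_s)\mid s\leq t\}$. We maintain the following properties, which hold for $t=0$.
\begin{enumerate}[noitemsep,label={(\alph*)}]
\item $H_t^{+S_t}$ is safe.
\item The states $\omega_1,\ldots,\omega_t$ are balanced and agree on their common wires.
\item Substituting the values chosen so far in $\Phi$ leaves a true formula. Every literal arc whose tail is at most $t$ and whose literal is true carries~1.
\end{enumerate}

Assume that they hold for $t-1$. Choose $\kappa_t$ so that $g(\kappa_t)=\omega_{t-1}(w_{t-1})$ if $t>1$, and so that $z_t=v(\kappa_t)$ keeps the formula true if $t$ is existential.

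The hypergraph $J=H_t^{+S_{t-1}}$ is safe by monotonicity. It is odd, since $t$ odd interiors and $t-1$ teeth have been removed from $V(H)$. By Observation~\ref{obs:move}, there is a vertex $x$ such that $J^{+x}$ is safe. By monotonicity and Lemma~\ref{lem:frame}, we have
\begin{equation}\label{eq:frame}
\col(F)+|S|\leq\sel(F)
\end{equation}
for every frame $F\subseteq E(H_t)$ and every $S\subseteq(S_{t-1}\cup\{x\})\cap V(F)$ containing no loose end of $F$.

\begin{claim}\label{cl:tooth}
We have $x=p(\alpha,\kappa_t)$ for some option $\alpha$ of $t$.
\end{claim}

\begin{proof}[Proof of Claim~\ref{cl:tooth}]
For a wire $w$, let $F_w$ consist of the selectors of its two ends, the branches of all teeth indexed by $w$, and the collectors $K_{w,0}$ and $K_{w,1}$. For a key $\kappa\notin\{\kappa_1,\ldots,\kappa_t\}$, let $F_\kappa$ consist of the selector of its node, the branches of all teeth indexed by $\kappa$ (including those outside $K_\kappa$), and the collector $K_\kappa$.

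These frames lie in $H_t$ and have as many collectors as selectors. By~\eqref{eq:frame}, $x$ can belong to one of them only as a loose end. This rules out the vertices of selectors, the interiors of the remaining collectors, and all teeth except those indexed by $\kappa_1,\ldots,\kappa_t$. It also rules out every vertex of a comb that is not a tooth, by considering $F_w$ for the wire $w$ that indexes the tip.

Hence $x=p(\alpha,\kappa_s)$ for some $s\leq t$ and some option $\alpha$ of $s$. If $s<t$, then $\alpha\neq\alpha_s$ because $x\notin S_{t-1}$. The selector of $s$ and the branches of $x$ and $p(\alpha_s,\kappa_s)$ then form a frame, for which~\eqref{eq:frame} gives $0+2\leq1$. Therefore $s=t$.
\end{proof}

Let $\alpha_t=\alpha$, and let $\omega_t$ be its state. Then (a) holds.

\begin{claim}\label{cl:agree}
The option $\alpha_t$ waives no key other than $\kappa_t$, and $\omega_t$ agrees with $\omega_1,\ldots,\omega_{t-1}$.
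\end{claim}

\begin{proof}[Proof of Claim~\ref{cl:agree}]
Suppose that $\alpha_t$ waives $\kappa\neq\kappa_t$. Then it does not feed $K_\kappa$. The selector of $t$, the collector $K_\kappa$, the branches of its teeth and the branch of $x$ thus form a frame. With $S=\{x\}$, inequality~\eqref{eq:frame} gives $1+1\leq1$, a contradiction.

Suppose that $\omega_t(w)\neq\omega_s(w)$ for a wire $w$ from $s$ to $t$. Then one of the two collectors of $w$, say $K$, is fed by neither $\alpha_s$ nor $\alpha_t$. The selectors of $s$ and $t$, the collector $K$, the branches of its teeth and the branches of $x$ and $p(\alpha_s,\kappa_s)$ form a frame. With $S=\{x,p(\alpha_s,\kappa_s)\}$, inequality~\eqref{eq:frame} gives $1+2\leq2$, a contradiction.
\end{proof}

It follows that $\omega_t$ does not reject $\kappa_t$. Indeed, the guess is correct if $t>1$. If $t$ is a clause node, then all variables have been assigned, and by (c) some literal arc entering $t$ carries~1.

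Hence $\alpha_t$ is of type (O1), or of type (O2) with the key $\kappa_t$. In both cases $\omega_t$ is balanced, which proves (b). If $t$ is universal, we give $z_t$ a value encoded by $\omega_t$. If $t$ is existential, we set $z_t=v(\kappa_t)$; the literal arcs leaving $t$ then either all carry~1 or carry their truth values. In all cases (c) is preserved.

Finally, consider $t=N$ and add up all values of $\omega_1,\ldots,\omega_N$. The total is odd because the states are balanced. It is also even, because each wire is counted twice with the same value. This contradiction ends the proof.
\end{proof}

\subsection{False formulas: Avoider wins}

Let $1\leq t\leq N$. A wire is \emph{crossing} if its tail is less than $t$ and its head is at least $t$, and \emph{internal} if both its ends are at least $t$. Let $\eta$ assign a value to each crossing wire. We define $H(t,\eta)$ as the union of:
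\begin{itemize}[noitemsep]
\item the selectors, the combs and the key collectors of the nodes $t,\ldots,N$;
\item both collectors of each internal wire;
\item for each crossing wire $w$, the collector $K_{w,1-\eta(w)}$, with the teeth belonging to the tail of $w$ erased from its vertex set and from its edges.
\end{itemize}
A collector of the last kind is fed by the options of the head of $w$ that agree with $\eta$ on $w$. Lemma~\ref{lem:collector} still applies to it for each remaining tooth, since the pairs use no other tooth.

We have $H(1,\varnothing)=H$. Since crossing wires come in pairs, the count in Lemma~\ref{lem:structure} shows that $H(t,\eta)$ is even. Since $\eta$ gives a value to all wires entering $t$, it makes sense to say that $\eta$ rejects a key of $t$.

The next lemma shows that most moves by Enforcer lose, whatever the truth value of $\Phi$.

\begin{lemma}\label{lem:irregular}
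Let $t<N$, and let $e$ be an edge of $H(t,\eta)$. Then $H(t,\eta)-e$ is safe, except possibly if $e\in K_\kappa$ for a key $\kappa$ of $t$ that $\eta$ does not reject.
\end{lemma}

\begin{proof}
We associate a collector $K$ of $H(t,\eta)$ with $e$. If $e$ is an edge of a collector, then $K$ is that collector. Otherwise, $e$ is an edge of a comb $T_\beta$ or the selector edge containing the root of a comb $T_\beta$, and $K$ is the collector containing the tip of $T_\beta$. In the latter case, $K$ is a collector of an internal wire, because $t<N$.

It suffices to choose one option for each node $s\geq t$ so that all collectors of $H(t,\eta)$ other than $K$ are fed. Indeed, by Lemma~\ref{lem:selector}, the selectors and combs are then protected without the teeth of the chosen combs. By Lemma~\ref{lem:collector}, every fed collector is protected by its interior and one such tooth. If $K$ is fed too, nothing remains to protect. If $e\in K$, then $K-e$ is protected by its interior. Otherwise, $\beta$ is not a chosen option, since $K$ is not fed. The second part of Lemma~\ref{lem:selector} then frees the tip of $T_\beta$, which we use for $K$. All protecting sets are disjoint, so $H(t,\eta)-e$ is safe by Proposition~\ref{prop:protect} (Protection Principle).

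\begin{claim}\label{cl:states}
For each $s\geq t$, there are standard states $\omega_t,\ldots,\omega_N$ that agree with each other and with $\eta$, and are all balanced except possibly $\omega_s$. Moreover, the value of any one internal wire can be prescribed.
\end{claim}

\begin{proof}[Proof of Claim~\ref{cl:states}]
First assign the wires of the literal arcs leaving $t,\ldots,N$ so that the states will be standard. For $r=t,\ldots,s-1$ in increasing order, assign the spine arc leaving $r$ so as to balance $r$. For $r=N,\ldots,s+1$ in decreasing order, assign the spine arc entering $r$ so as to balance $r$. If the prescribed wire has the wrong value, flip both wires of its arc.
\end{proof}

We now choose the options, according to the type of $K$.
\begin{itemize}
\item Suppose that $K=K_{w,i}$, and let $s$ be the head of $w$. Apply Claim~\ref{cl:states} so that $w$ has the value $1-i$, which is automatic if $w$ is crossing. If $\omega_s$ is not balanced, flip the value of $w$ in $\omega_s$ only. This state becomes balanced, and remains standard because $w$ enters $s$. Choose the options $(\omega_r,*)$ for all $r\geq t$. They feed all key collectors and all collectors of wires other than $w$. If $w$ is internal, then the option of its tail feeds $K_{w,1-i}$.

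\item Suppose that $K=K_\kappa$ for a key $\kappa$ of a node $s\geq t$. Apply Claim~\ref{cl:states}, prescribing the value $1-g(\kappa)$ for $w_{s-1}$ if $s>t$. Then $\omega_s$ rejects $\kappa$; when $s=t$, this is our assumption on $e$. Choose the option $(\omega_s,\kappa)$ of type (O3) at $s$, and $(\omega_r,*)$ at all other nodes. They feed every collector other than $K_\kappa$. \qedhere
\end{itemize}
\end{proof}

\begin{proposition}\label{prop:false}
If $\Phi$ is false, then $H$ is safe.
\end{proposition}

\begin{proof}
Call $(t,\eta)$ \emph{good} if the variables $z_i$ with $i<t$ can be assigned so that:
\begin{itemize}[noitemsep]
\item under $\eta$, each crossing literal arc carries the truth value of its literal;
\item substituting these values in $\Phi$, and dropping the clauses whose node is less than $t$, leaves a false formula.
\end{itemize}
The pair $(1,\varnothing)$ is good. We prove by downward induction on $t$ that $H(t,\eta)$ is safe for every good pair. No pair with $t=N$ is good, since no clause remains.

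Let $(t,\eta)$ be good, and put $H'=H(t,\eta)$. This hypergraph is even and has no isolated vertex. For each vertex $y$, the hypergraph $(H')^{-y}$ is a subhypergraph of $H'-e$, where $e$ is any edge containing $y$. By Observation~\ref{obs:move}, it is thus enough to show that $H'-e$ is safe for every edge $e$. By Lemma~\ref{lem:irregular}, we may assume that $e\in K_\kappa$, where $\kappa$ is a key of $t$ that $\eta$ does not reject.

If $t$ is existential, set $z_t=v(\kappa)$. If $t$ is universal, give $z_t$ a value that keeps the formula false. If $t$ is a clause node, then its clause is true because $\kappa$ is not rejected, and we drop it. In all three cases, the remaining formula is false.

Choose a state $\omega$ of $t$ that agrees with $\eta$, encodes the value of $z_t$ if $t\leq n$, and is balanced. The last condition can be met using the spine arc leaving $t$. Let $\alpha=(\omega,\kappa)$ if $t$ is existential, and $\alpha=(\omega,*)$ otherwise. This is an option of type (O2) or (O1) respectively. Together, $\eta$ and $\omega$ define values $\eta'$ on the crossing wires for $t+1$. The pair $(t+1,\eta')$ is good, so $H''=H(t+1,\eta')$ is safe by induction.

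We split the edges of $H'-e$ into three groups.
\begin{itemize}
\item The selector and the combs of $t$ are protected without the teeth of $T_\alpha$, by Lemma~\ref{lem:selector}.
\item The collectors of $H'$ that do not appear in $H''$ are those of the keys of $t$, those of the wires entering $t$, and $K_{w,\omega(w)}$ for each wire $w$ leaving $t$. By Lemma~\ref{lem:collector}, $K_\kappa-e$ is protected by its interior. Each of the others is fed by $\alpha$, so it is protected by its interior and a tooth of $T_\alpha$.
\item Every remaining edge contains an edge of $H''$, so these edges are protected by $V(H'')$.
\end{itemize}
All protecting sets are disjoint. Hence $H'-e$ is safe by Proposition~\ref{prop:protect} (Protection Principle).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rank4}]
By Propositions~\ref{prop:true} and~\ref{prop:false}, $H(\Phi)$ is safe if and only if $\Phi$ is false. Since PSPACE is closed under complement, the result follows from Lemma~\ref{lem:structure}.
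\end{proof}

\section{Linear uniform hypergraphs}\label{sec:uniform}

We can now state our main result. An \emph{order of play} is one of the four requirements that Avoider plays first, second, last or second-to-last.

\begin{theorem}\label{thm:main}
For each order of play, deciding the winner of the Avoider-Enforcer game is PSPACE-complete on linear 4-uniform hypergraphs of maximum degree~3. For every fixed $k\geq5$, the same holds on linear $k$-uniform hypergraphs whose maximum degree is bounded by a constant depending on $k$.
\end{theorem}

The degree cannot be lowered to~2. In a 4-uniform hypergraph of maximum degree~2, every set $F$ of edges satisfies $|V(F)|\geq2|F|$, so there is a pairing and Avoider wins.

\begin{corollary}\label{cor:K4}
Consider the game played on the vertices of a graph, in which Avoider loses if she picks four pairwise adjacent vertices. For each order of play, deciding the winner is PSPACE-complete on graphs of maximum degree~9.
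\end{corollary}

To enlarge the edges, we need a vertex that behaves as if Avoider had already picked it. A \emph{$k$-pad} is a safe linear $k$-uniform hypergraph $W$ with a vertex $z$ such that $W^{+z}$ is not safe.

\begin{lemma}\label{lem:pads}
A $k$-pad exists for every $k\geq4$. There is a 4-pad of maximum degree~3 in which $z$ has degree~1.
\end{lemma}

\begin{proof}
For $k=4$, take the nine points of the affine plane $\mathbb{Z}_3^2$ and the nine lines of three of its parallel classes. Add a new vertex to each line, and let $z$ be one of the new vertices. The incidence graph of these points and lines is 3-regular and bipartite, so it has a perfect matching. Pairing the new vertex of each line with its matched point shows that the resulting hypergraph $W$ is safe.

In a set of $f$ edges of $W$, the number of vertices of degree at least~2 is at most~1 if $f=2$, and at most~3 if $f=3$. It is at most~5 if $f=4$, since two of the four lines are parallel. It is at most $3f/2<2f-2$ if $f\geq5$. Hence there is no dense set. As $W$ has 9 edges and 17 vertices other than $z$, Proposition~\ref{prop:count} (Counting Principle) shows that $W^{+z}$ is not safe.

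For general $k$, start from a linear $k$-uniform hypergraph that is not 2-colourable, such as the combinatorial lines of $\{1,\ldots,k\}^d$ for large $d$~\cite{HJ}. It is not safe: otherwise, playing Avoider's winning strategies as first and as second player against each other would give a proper 2-colouring. Repeatedly choose an edge and a vertex of degree at least~2 in it, and replace that vertex by a new one in that edge only. The hypergraph stays linear and $k$-uniform. Eventually its edges are disjoint, so it is safe. Let $W$ be the first safe hypergraph in this sequence, and let $z$ be the vertex just created. Every edge of the preceding hypergraph contains an edge of $W^{+z}$, so $W^{+z}$ is not safe by Proposition~\ref{prop:protect}.
\end{proof}

\begin{lemma}\label{lem:padding}
Let $(W,z)$ be a $k$-pad.
\begin{enumerate}[noitemsep,label={\textup{(\arabic*)}}]
\item Let $H$ be a hypergraph disjoint from $W$, and let $H'$ be obtained from $H\cup W$ by adding $z$ to one edge of $H$. Then $H'$ is safe if and only if $H$ is safe.
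\item The hypergraph $D$ formed by two copies of $W$ sharing only $z$ has outcome $\SL$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $H$ is safe, then so is $H'$ by Proposition~\ref{prop:protect}. If $H$ is not safe, then $(H')^{+z}$ is the disjoint union of $H$ and $W^{+z}$, which has outcome $\E$ by Theorem~\ref{thm:union}. Hence $H'$ is not safe by Proposition~\ref{prop:last}.

Likewise, $o(D^{+z})=\E$, so $D$ is not safe. On the other hand, $D^{-z}$ is the disjoint union of two copies of the safe hypergraph $W^{-z}$, so $o(D)\neq\E$ by Proposition~\ref{prop:last}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The game lasts as many moves as there are vertices, so the problem is in PSPACE. Fix $k\geq4$ and a $k$-pad given by Lemma~\ref{lem:pads}. Starting from $H(\Phi)$, apply Lemma~\ref{lem:padding}(1) with fresh copies of the pad until every edge has size $k$. The resulting hypergraph $H^*$ is linear and $k$-uniform, and it is safe if and only if $\Phi$ is false. Its maximum degree is bounded in terms of $k$, and equals~3 when $k=4$.

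This settles the case where Avoider plays last. Adding an isolated vertex if necessary makes the last player the first or the second player, as desired, without changing the outcome. Finally, by Theorem~\ref{thm:union} and Lemma~\ref{lem:padding}(2), the disjoint union of $H^*$ and $D$ has outcome $\SL$ if $H^*$ is safe, and $\E$ otherwise. This settles the case where Avoider is second-to-last, as $D$ also has maximum degree~3 when $k=4$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:K4}]
Take a 4-uniform hypergraph built in the previous proof, and join two vertices whenever they lie in a common edge. This graph has maximum degree~9. It suffices to show that all of its copies of $K_4$ are edges of the hypergraph.

Call three pairwise adjacent vertices a \emph{triangle} if no edge contains them all. They are then the pairwise intersections of three distinct edges. Since pads are attached at single vertices, either these edges lie in one pad or none lies in a pad.

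In the second case, none of them is a collector edge. Indeed, a collector cannot provide exactly one of them, as that edge could meet the other two only at its tooth. It cannot provide exactly two, as no edge contains two teeth. It cannot provide all three, as only consecutive edges of a collector meet. Selectors and splitters are glued at single vertices without forming cycles of gadgets, and a selector has no triangle. So the three edges lie in one splitter.

Every triangle thus lies within the six prism vertices of a splitter or the nine points of a pad. These sets are pairwise disjoint and induce the tripartite graphs $K_{2,2,2}$ and $K_{3,3,3}$. Now consider a $K_4$ that is not an edge. By linearity, at least three of its four triples are triangles. As these triples intersect, the whole $K_4$ lies in one of the above sets, which is impossible.
\end{proof}

\section*{Conclusion and perspectives}

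The Avoider-Enforcer game is PSPACE-complete from rank~4 on, even for linear uniform hypergraphs. When the hypergraph is linear and Avoider plays last, this meets the polynomial-time algorithm of~\cite{GGP} for rank~3. Our results do not address the other cases of rank~3. Both the splitter and the collector need edges of size~4.

Corollary~\ref{cor:hall} and Lemma~\ref{lem:structure} locate the source of the difficulty when Avoider plays last. Without dense sets, the game is a matching problem in any rank. It becomes PSPACE-complete when every dense set contains one of a family of edge-disjoint splitters. Since splitters have short cycles, it would be interesting to know whether the game remains hard on 4-uniform hypergraphs of large girth. One may also ask about hypergraphs with a planar incidence graph.

Finally, our proofs depend throughout on parity, and hence on the rule that a move consists of exactly one vertex. They do not apply to the monotone version of the game, in which a player may pick several vertices at once, and which Miltzow and Stojakovi\'c~\cite{MS} conjectured to be PSPACE-complete.

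\end{document}
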